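# Stochastic Kernels at Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Jaakkola built an infinite network with two intermediate layers, in which a neuron of the second layer is a Gaussian process indexed by the neurons of the first. We ask how much of the input survives when this construction is repeated $L$ times. For every choice of continuous isotropic covariances of unit variance and every 1-Lipschitz transfer function, squared distances between unit inputs are multiplied by at most $2^{-L(L-1)/4}$. For rectified linear units, normalization can prevent this Gaussian decay in depth only if the weight correlations are as small as the inverse of a tower of exponentials, and we give matching bounds for this trade-off. For the squared exponential covariance we derive an exact recursion at every depth, identify the exact rate of decay and the bandwidth that optimizes it, and show that the rescaled kernel becomes linear.

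## 1 Introduction

There are two natural ways to stack infinitely wide layers. The first draws independent weights and leads to the compositional kernels of [1, 11, 13]. The second, proposed by Hazan and Jaakkola [9], gives similar weights to similar neurons. There the incoming weights of a neuron form a Gaussian process, whose covariance depends on the distance between neurons of the preceding layer. The resulting *stochastic kernel* was computed in [9] for two layers, and analytic forms for deeper non-linear networks were left open.

The effect of depth is well understood for independent weights. When two inputs become indistinguishable, they do so at an exponential or polynomial rate [8, 15, 18]. This theory tracks only the variances and the covariance of the two inputs, and it does not apply to stochastic kernels. In a stochastic kernel the weight covariance of one layer determines the geometry of the next, so an entire operator evolves with depth.

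In this work we ask whether the covariance functions can be chosen so that a deep stochastic kernel retains its input. We show that every fixed continuous isotropic covariance loses it at the rate $e^{-\Theta(L^2)}$. If the covariances vary with the layer, and the average weight correlation is at least the inverse of a tower of height $h$, the best possible rate is $e^{-\Theta((L-h)^2)}$, up to factors $e^{O(L)}$. For the squared exponential covariance $e^{-\alpha r^2/2}$ the rate is $\rho(\alpha)^{(1/2+o(1))L^2}$. The constant $\rho(\alpha)$ is defined by a sum over rooted trees and is largest exactly at $\alpha=1$, where the spectrum of the weights has a phase transition.

We first define the networks and diagonalize a single layer. We then prove the decay bounds and draw their consequence for generalization. Lastly, we show that depth also erases the non-linearity of the squared exponential network.

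## 2 Background

Inputs are unit vectors in $\mathbb R^d$, $d\ge3$, and the transfer function $f$ is 1-Lipschitz. Set $H_0=\mathbb R^d$, $C_0=I/d$ and $\phi^0_x=x$. The neurons of layer $\ell\ge1$ are vectors $u\in H_{\ell-1}$, distributed according to $\mu_\ell=N(0,C_{\ell-1})$. Define
$$H_\ell=L^2(\mu_\ell),\qquad \phi^\ell_x(u)=f(\langle u,\phi^{\ell-1}_x\rangle),\qquad (C_\ell F)(u)=\int c_\ell(\|u-u'\|)F(u')\,d\mu_\ell(u').$$
The stochastic kernel of depth $L$ is $k^{(L)}(x,y)=\langle\phi^L_x,\phi^L_y\rangle$. Up to scaling, $k^{(2)}$ is the kernel of [9].

By Schoenberg's theorem [17], a continuous isotropic covariance function of unit variance on an infinite-dimensional Hilbert space has the form
$$c_\ell(r)=\int e^{-\alpha r^2/2}\,d\omega_\ell(\alpha),$$
where $\omega_\ell$ is a probability measure on $[0,\infty)$. We allow any non-constant functions of this form, including the Matérn covariances and $e^{-r}$. Each $C_\ell$ is then a positive operator of trace one. The average correlation between two incoming weights of a neuron is
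$$\kappa_\ell=\mathbb E_{u,u'\sim\mu_\ell}\,c_\ell(\|u-u'\|)=\langle1,C_\ell1\rangle .$$

We measure what remains of two distinct inputs by their *contrast*
$$\Delta_L(x,y)=1-\frac{k^{(L)}(x,y)}{k^{(L)}(x,x)}=\frac{\|\delta^L\|^2}{2\|\phi_x^L\|^2},\qquad \delta^\ell=\phi^\ell_x-\phi^\ell_y .$$
For $f=\mathrm{ReLU}$ the unit variances are no restriction. Changing a variance only rescales the argument of the next covariance function and multiplies the kernel by a constant. We also recall from [1] that centered jointly Gaussian variables with common variance $V$ and correlation $r$ satisfy $\mathbb E[\mathrm{ReLU}(z_1)\mathrm{ReLU}(z_2)]=VJ(r)$, where
$$J(0)=\frac1{2\pi},\qquad J(1)=\frac12,\qquad J'(r)=\frac14+\frac{\arcsin r}{2\pi}.$$

An orthogonal map $R_0$ of the input space acts on every layer by $(R_{\ell+1}F)(u)=F(R_\ell^{-1}u)$. By induction, $R_\ell$ is orthogonal, commutes with $C_\ell$, and maps $\phi^\ell_x$ to $\phi^\ell_{R_0x}$. Thus $\langle\phi^\ell_x,g(C_\ell)\phi^\ell_x\rangle$ does not depend on $x$, for any bounded function $g$.

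From now on $R_0$ is the reflection that exchanges $x$ and $y$. We call $F\in H_\ell$ *symmetric* if $R_\ell F=F$ and *antisymmetric* if $R_\ell F=-F$. The signal $\delta^\ell$ is antisymmetric. Let $\nu_\ell$ be the norm of $C_\ell$ on the antisymmetric subspace, so that $\nu_0=1/d$. All reflections are conjugate, hence $\nu_\ell$ does not depend on $x,y$.

## 3 Stochastic kernels for arbitrarily deep networks

Let $K_\alpha$ be the operator on $H_{\ell+1}$ with kernel $e^{-\alpha\|u-u'\|^2/2}$, so that $C_{\ell+1}=\int K_\alpha\,d\omega_{\ell+1}(\alpha)$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $C_\ell$. Choose orthonormal eigenvectors $\varphi_i$, each symmetric or antisymmetric. A neuron is then $u=\sum_i\sqrt{\lambda_i}\,\xi_i\varphi_i$ with independent standard Gaussians $\xi_i$.

For $t\ge0$ let $q(t)\in[0,1)$ solve $q/(1-q)^2=t$. This function is increasing and $q(t)\le t$. Put
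$$q_i=q(\alpha\lambda_i),\qquad Q=q(\alpha C_\ell),\qquad p=p(\alpha)=\prod_i(1-q_i).$$
To obtain a closed recursion we follow all powers of the covariance operator together.

**Theorem 1.** *The non-zero eigenvalues of $K_\alpha$ are $p\prod_iq_i^{n_i}$, indexed by finitely supported sequences of non-negative integers $n_i$. The corresponding eigenfunction has parity $(-1)^{n_i}$ in $\xi_i$. Moreover, for every integer $n\ge0$,*
$$\langle\phi_x^{\ell+1},K_\alpha^n\phi_y^{\ell+1}\rangle=D_n\,\mathbb E[f(z_1)f(z_2)],\qquad D_n=p^n\prod_i\Big(\frac{1-q_i^2}{1-q_i^{2n+2}}\Big)^{1/2}.$$
*Here $(z_1,z_2)$ is a centered Gaussian pair with common variance $\langle\phi^\ell_x,C_\ell\,a_n(Q)\phi^\ell_x\rangle$ and covariance $\langle\phi^\ell_x,C_\ell\,b_n(Q)\phi^\ell_y\rangle$, where*
$$a_n(q)=\frac{(1-q)(1+q^{2n+1})}{1-q^{2n+2}},\qquad b_n(q)=\frac{(1-q^2)\,q^n}{1-q^{2n+2}} .$$

*Proof.* Consider first a single coordinate, with kernel $e^{-t(\xi-\xi')^2/2}$. Write $q=q(t)$, $m=q/(1-q)$ and $\sigma=1+2m$. Let $P_j$ be the orthonormal Hermite polynomials. The functions
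$$e_j(\xi)=\sigma^{1/4}e^{-m\xi^2/2}P_j(\sqrt\sigma\,\xi)$$
are orthonormal for the standard Gaussian measure, and direct integration gives
$$\langle e_0,1\rangle=(1-q^2)^{1/4},\qquad\langle e_1,\xi\rangle=(1-q^2)^{3/4}.\tag{1}$$
For $n\ge1$ and $r=q^n$, Mehler's formula reads
$$\sum_j(1-q)^nr^je_j(\xi)e_j(\xi')=\frac{(1-q)^n\sqrt\sigma}{\sqrt{1-r^2}}\exp\Big(-\frac m2(\xi^2+\xi'^2)-\sigma\frac{r^2(\xi^2+\xi'^2)-2r\xi\xi'}{2(1-r^2)}\Big).$$
When $n=1$ the right side is $e^{-t(\xi-\xi')^2/2}$. Thus the eigenvalues are $(1-q)q^j$, and the display is the kernel of the $n$-th power.

Multiply this kernel by the standard Gaussian density of $(\xi,\xi')$. The result is a Gaussian function whose precision matrix has eigenvalues $\frac{1\mp qr}{(1-q)(1\pm r)}$ along $(1,\pm1)$. Its mass is therefore $(1-q)^n\big((1-q^2)/(1-q^2r^2)\big)^{1/2}$. After normalization its variances are $a_n(q)$ and its covariance is $b_n(q)$. Taking products proves the theorem for finitely many coordinates.

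In general, keep only the first $N$ coordinates of $u$. As $N\to\infty$, the truncated operators converge to $K_\alpha$ in Hilbert–Schmidt norm by bounded convergence. The truncated features converge in $L^2$ since $f$ is Lipschitz. This gives the formula for $n\ge1$, and for $n=0$ it is the definition of the kernel.

By (1) and $\sum_i q_i\le\alpha$, the products of the one-dimensional eigenfunctions form Cauchy sequences in $L^2$. Their limits are orthonormal eigenfunctions with the stated eigenvalues and parities. These eigenvalues sum to $1=\operatorname{tr}K_\alpha$, so there are no other non-zero eigenvalues. ∎

For squared exponential covariances, Theorem 1 is an exact recursion at every depth. It gives all moments of the spectral measure $g\mapsto\langle\phi^{\ell+1}_x,g(C_{\ell+1})\phi^{\ell+1}_y\rangle$ in terms of the spectral measures and eigenvalues of layer $\ell$. These moments determine the measure, which is supported in $[0,1]$, and its total mass is $k^{(\ell+1)}(x,y)$.

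For general covariances we use the case $n=1$. With $q=q(t)$ we have
$$a_1(q)=\frac{1+t}{1+2t},\qquad b_1(q)=\frac t{1+2t},\qquad D(\alpha):=D_1=\prod_i(1+2\alpha\lambda_i)^{-1/2}.$$
Taking $f=1$ shows that $D(\alpha)=\langle1,K_\alpha1\rangle$. Hence
$$e^{-\alpha}\le D(\alpha)\le p(\alpha),\qquad\kappa_{\ell+1}=\int D\,d\omega_{\ell+1}.\tag{2}$$
Define
$$\eta_\ell(s)=\frac1{\kappa_{\ell+1}}\int D(\alpha)\frac{\alpha s}{1+2\alpha s}\,d\omega_{\ell+1}(\alpha)\le\frac12,\qquad s_\ell=\frac{\langle\delta^\ell,C_\ell\delta^\ell\rangle}{\|\delta^\ell\|^2}.$$

**Corollary 1.** *If $f=\mathrm{ReLU}$, then $s_{\ell+1}\ge\frac12\kappa_{\ell+1}\eta_\ell(s_\ell)>0$ and*
$$2^{-L-1}\prod_{\ell=0}^{L-2}\eta_\ell(s_\ell)\;\le\;\frac{\Delta_L(x,y)}{\|x-y\|^2}\;\le\;(2\pi)^L\prod_{\ell=0}^{L-2}\eta_\ell(\nu_\ell).$$

*Proof.* Let $r_{xy}$ be the correlation of the Gaussian pair in Theorem 1, and let $\bar J$ be the average of $J'$ over $[r_{xy},r_{xx}]$. The Cauchy–Schwarz inequality gives $|r_{xy}|\le r_{xx}$, hence $\frac14\le\bar J\le\frac12$. Subtracting the formulas for $(x,x)$ and $(x,y)$, we obtain
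$$\langle\delta^{\ell+1},K_\alpha^n\delta^{\ell+1}\rangle=D_n\,\bar J\,\langle\delta^\ell,C_\ell\,b_n(Q)\delta^\ell\rangle.\tag{3}$$
Write $E_\ell=\langle\delta^\ell,C_\ell\delta^\ell\rangle$ and $W_\ell=\langle\phi_x^\ell,C_\ell\phi_x^\ell\rangle$. The case $n=0$ gives
$$E_\ell/4\le\|\delta^{\ell+1}\|^2\le E_\ell/2,\qquad\Delta_{\ell+1}=\|\delta^{\ell+1}\|^2/W_\ell.\tag{4}$$
Now take $n=1$ and integrate over $\alpha$. Since $\frac12\le a_1\le1$ and $r_{xx}\ge0$,
$$\kappa_{\ell+1}W_\ell/(4\pi)\le W_{\ell+1}\le\kappa_{\ell+1}W_\ell/2.\tag{5}$$
From (3) we also obtain
$$\tfrac14\kappa_{\ell+1}\eta_\ell(s_\ell)E_\ell\le E_{\ell+1}\le\tfrac12\kappa_{\ell+1}\eta_\ell(\nu_\ell)E_\ell .$$
The upper bound holds because $\delta^\ell$ is antisymmetric. The lower bound is Jensen's inequality for the convex function $\lambda\mapsto\alpha\lambda^2/(1+2\alpha\lambda)$ and the normalized spectral measure of $\delta^\ell$. Both claims follow from this display, (4), (5) and $E_0/W_0=\|x-y\|^2$. ∎

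## 4 Deep infinite networks, signal decay and generalization

A single layer can increase $\nu_\ell$. We show that the square root of the trace lying outside the two leading eigendirections always grows faster, by a factor of at least $\sqrt2$. That trace is at most one, so $\nu_\ell$ must decay geometrically.

**Theorem 2.** *For every sequence of covariances $c_1,c_2,\dots$ there holds $\nu_\ell\le2^{-\ell/2}$. Consequently, for every 1-Lipschitz transfer function,*
$$\|\phi^L_x-\phi^L_y\|^2\le2^{-L(L-1)/4}\,\|x-y\|^2 .$$

*Proof.* For a positive operator of trace one, let $\tau$ denote one minus the sum of its two largest eigenvalues. We first show that
$$(\alpha p)^2\,\tau(C_\ell)\le\tfrac12\,\tau(K_\alpha).\tag{6}$$
Put $m_i=q_i/(1-q_i)$, so that $\alpha\lambda_i=m_i(1+m_i)$ and $p=\prod_i(1+m_i)^{-1}$. Then $\alpha\le(1+m_1)\sum_im_i$ and $\alpha\,\tau(C_\ell)\le(1+m_2)\sum_{i\ge3}m_i$. Multiplying these bounds gives
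$$(\alpha p)^2\tau(C_\ell)\le X_1X_3,\qquad X_j=\frac{\sum_{i\ge j}m_i}{\prod_{i\ge j}(1+m_i)} .$$
Consider independent events with probabilities $q_1,q_2,\dots$. Then $X_j$ is the probability that exactly one event of index at least $j$ occurs. Hence $X_3\le1-U$, where $U=\prod_{i\ge2}(1-q_i)$. By Theorem 1,
$$\tau(K_\alpha)=1-p-pq_1=(1-U)+q_1^2U .$$
Thus (6) follows once we show $X_1\le\frac12(1+q_1^2U)$.

If $q_1\le\frac12$, we bound $X_1$ by the probability that an odd number of events occur. This probability is $\frac12\big(1-\prod_i(1-2q_i)\big)\le\frac12$. If $q_1>\frac12$, then
$$X_1\le q_1U+(1-q_1)(1-U)=\tfrac12+\tfrac12(2q_1-1)(2U-1)\le\tfrac12+\tfrac12q_1^2U,$$
because $0<2q_1-1\le q_1^2$ and $2U-1\le U$. This proves (6).

The sum of the two largest eigenvalues is a supremum of linear functions of the operator, so $\tau$ is concave. Set $A_\ell=\int\alpha\,p(\alpha)\,d\omega_{\ell+1}(\alpha)>0$. Integrating (6) and using Jensen's inequality,
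$$\tau(C_{\ell+1})\ge\int\tau(K_\alpha)\,d\omega_{\ell+1}(\alpha)\ge2A_\ell^2\,\tau(C_\ell).$$
Since $\tau\le1$ and $\tau(C_0)=1-2/d$, we get $\prod_{j<\ell}A_j\le2^{-\ell/2}(1-2/d)^{-1/2}$.

An eigenfunction of $K_\alpha$ is antisymmetric exactly when the sum of its indices $n_i$ over the antisymmetric $\varphi_i$ is odd. Therefore the norm of $K_\alpha$ on the antisymmetric subspace is $p\,q(\alpha\nu_\ell)\le\alpha p\,\nu_\ell$. Integrating and iterating,
$$\nu_{\ell+1}\le A_\ell\nu_\ell\le\frac1d\prod_{j\le\ell}A_j\le2^{-(\ell+1)/2}.\tag{7}$$
Finally, $\|\delta^{\ell+1}\|^2\le\mathbb E\langle u,\delta^\ell\rangle^2=\langle\delta^\ell,C_\ell\delta^\ell\rangle\le\nu_\ell\|\delta^\ell\|^2$. ∎

From now on $f=\mathrm{ReLU}$. The contrast may decay more slowly than the distance, since $\|\phi_x^L\|$ can be small as well. One could try to exploit this by shortening the correlation length, so that the weights resemble independent ones. The next theorem determines how far this must go. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=e^{\operatorname{tow}(h)}$.

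**Theorem 3.** *Let $L\ge2$ and $1\le h\le L$ be integers. The following bounds are uniform in $x\ne y$.*

*(i) If all layers use the same covariance $c$, then $\Delta_L(x,y)=e^{-\Theta(L^2)}\|x-y\|^2$ as $L\to\infty$, with constants depending on $c$ and $d$.*

*(ii) For any covariances with $\kappa_{L-1}\ge1/\operatorname{tow}(h)$, and with an absolute implied constant,*
$$\Delta_L(x,y)\le\exp\big(-(L-h)^2/200+O(L)\big)\,\|x-y\|^2 .$$

*(iii) There are squared exponential covariances with $\kappa_\ell\ge1/\operatorname{tow}(h)$ for all $\ell<L$ such that, with an implied constant depending only on $d$,*
$$\Delta_L(x,y)\ge\exp\big(-O((L-h)^2+L)\big)\,\|x-y\|^2 .$$

*Proof.* Write $\eta_\ell=\eta_\ell(\nu_\ell)$. By (2) and (7),
$$\kappa_{\ell+1}\eta_\ell\le A_\ell\nu_\ell\le2^{-(\ell+1)/2}.\tag{8}$$

(i) By (2), $\kappa_\ell\ge c(\sqrt2)>0$, so (8) and Corollary 1 give the upper bound. Let $\beta=\int e^{-\alpha}\frac{\alpha}{1+2\alpha}\,d\omega(\alpha)>0$. For $s\le1$ we have $\eta_\ell(s)\ge\kappa_{\ell+1}\eta_\ell(s)\ge\beta s$. Corollary 1 then gives $s_\ell\ge(\beta/2)^\ell/d$, and with it the lower bound.

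(ii) We show that a layer which passes the signal forces an exponentially smaller correlation in the next layer. Since $\log(1+z)\ge z/(1+z)$ and $\sum_i\lambda_i=1$,
$$\log\frac1{D(\alpha)}\ge\sum_i\frac{\alpha\lambda_i}{1+2\alpha\lambda_i}\ge\frac\alpha{1+2\alpha\lambda_1}\ge\frac1{\lambda_1}\cdot\frac{\alpha\nu_\ell}{1+2\alpha\nu_\ell}.$$
Multiply by $D(\alpha)$ and integrate. The concavity of $z\log(1/z)$ gives $\log(1/\kappa_{\ell+1})\ge\eta_\ell/\lambda_1$. For $\ell\ge1$ we also have $\lambda_1^2\le\operatorname{tr}C_\ell^2\le\kappa_\ell$, because $0\le c_\ell\le1$. In terms of $Y_\ell=\log(1/\kappa_\ell)$,
$$Y_{\ell+1}\ge\eta_\ell\,e^{Y_\ell/2}.\tag{9}$$

Let $N=L-h$ and $B=\sum_{\ell=0}^{L-2}\log(1/\eta_\ell)$, a sum of positive terms. By Corollary 1 it suffices to show $B>N^2/200$ whenever $N$ exceeds an absolute constant. Assume the contrary.

The interval $[N/2,3N/4]$ contains at least $N/5$ integers. By averaging, one of them, say $j$, satisfies $\eta_{j-1}\eta_j\ge e^{-N/20}$. Then (8) and (9) give
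$$Y_{j+1}\ge\eta_j\,\eta_{j-1}^{1/2}\,2^{j/4}\ge e^{-N/20}\,2^{N/8}\ge4(B+\log4),$$
where the last step holds for large $N$. Whenever $\ell\le L-2$ and $Y_\ell\ge4(B+\log4)$, inequality (9) gives
$$Y_{\ell+1}\ge e^{Y_\ell/2-B}\ge4e^{Y_\ell/4}\ge Y_\ell .$$
By induction, $Y_{L-1}\ge4\operatorname{tow}(L-j-2)$. Since $L-j-1\ge h+N/4-1>h$, we get $1/\kappa_{L-1}>\operatorname{tow}(h)$, a contradiction.

(iii) Let $N=L-h$ again, and take $c_\ell(r)=e^{-\alpha_\ell r^2/2}$ with $\alpha_\ell=\frac12\operatorname{tow}(\max(\ell-N,0))$. For $\ell<L$, (2) gives $\kappa_\ell\ge e^{-\alpha_\ell}\ge1/\operatorname{tow}(h)$.

Put $\zeta_\ell=\eta_\ell(s_\ell)$, so that $\zeta_\ell\ge\frac13\min(1,\alpha_{\ell+1}s_\ell)$. Then $\zeta_0\ge1/(6d)$, and Corollary 1 gives
$$\zeta_\ell\ge\tfrac13\min(1,g_\ell\,\zeta_{\ell-1}),\qquad g_\ell=\tfrac12\alpha_{\ell+1}e^{-\alpha_\ell}.$$
Here $g_\ell=\frac14e^{-1/2}$ for $\ell<N$, and $g_\ell=\frac14\operatorname{tow}(\ell+1-N)^{1/2}$ for $\ell\ge N$. In particular $g_\ell>1/7$, so $\zeta_\ell\ge21^{-\ell}/(6d)$ for all $\ell$.

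There is an $\ell_0$ depending only on $d$ such that $g_\ell\ge6d\cdot21^{\ell}$ for $\ell\ge2N+\ell_0$. For these $\ell$ we have $\zeta_\ell\ge1/3$. Thus $\sum_{\ell\le L-2}\log(1/\zeta_\ell)=O(N^2+L)$, and Corollary 1 completes the proof. ∎

With independent weights the ReLU contrast is of order $L^{-2}$ [8]. By (ii), a stochastic kernel that keeps even $e^{-O(L)}$ must have $\kappa_{L-1}\le1/\operatorname{tow}(L-O(\sqrt L))$. For squared exponential covariances, $\alpha_{L-1}\ge\log(1/\kappa_{L-1})$ is then itself a tower of almost full height.

This limits the depth at which the stability argument of [9] is informative. Consider binary logistic regression on $M$ examples, with features $\phi_x^L/\|\phi^L_x\|$ and regularizer $\frac\lambda2\|v\|^2$. Comparison with $v=0$ shows that the minimizer has $\|v\|^2\le2/\lambda$. Its scores at $x$ and $y$ therefore differ by at most $2\sqrt{\Delta_L(x,y)/\lambda}$. A stability bound of order $1/(M\lambda)$ is useful only for $\lambda\ge1/M$. In this range, and for a fixed covariance, the scores are asymptotically constant over the sphere unless $M\ge e^{\Omega(L^2)}$.

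Next we find the exact rate when all layers use $c(r)=e^{-\alpha r^2/2}$. We label some of the eigenvectors by finite unordered rooted trees. No eigenvector of $C_0$ is labeled. An eigenvector of $C_{\ell+1}$ is labeled if its index $(n_i)$ is supported on labeled eigenvectors of $C_\ell$. Its label is the tree whose root carries $n_i$ copies of the label of $\varphi_i$, for every $i$. Each tree of height less than $\ell$ appears exactly once in layer $\ell$, and the single vertex labels the top eigenvector.

Let $t^\ell_T$ be $\alpha$ times the eigenvalue of $C_\ell$ labeled $T$, or zero if there is none. For $r>0$ define
$$t_T(r)=r\prod_Sq(t_S(r)),\qquad G(r)=\sum_Tt_T(r)\in(0,\infty],$$
where $S$ runs over the subtrees attached to the root of $T$, with multiplicity. The function $G$ has no parameters and is strictly increasing where it is finite. Let $\alpha^*\in(0,1]$ solve $\alpha^*e^{-\alpha^*}=\alpha e^{-\alpha}$.

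**Theorem 4.** *There is a unique $\rho=\rho(\alpha)$ with $G(\rho)=\alpha^*$. It satisfies $\rho\le2^{-1/2}$ and attains its maximum exactly at $\alpha=1$. As the depth grows,*
$$\sum_T|t_T^\ell-t_T(\rho)|\to0,\qquad\Delta_L(x,y)=\rho^{(1/2+o(1))L^2}\,\|x-y\|^2 .$$
*The unlabeled eigenvalues tend to zero uniformly. Their sum tends to $1-\alpha^*/\alpha$, the survival probability of a Poisson($\alpha$) branching process, which is positive exactly when $\alpha>1$.*

*Proof.* Put $\rho_\ell=\alpha\|C_\ell\|$. By Theorem 1,
$$\alpha\nu_{\ell+1}=\rho_{\ell+1}\,q(\alpha\nu_\ell),\qquad t_T^{\ell+1}=\rho_{\ell+1}\prod_Sq(t^\ell_S).\tag{10}$$
The largest unlabeled eigenvalue obeys the same recursion as $\nu_\ell$ and also starts at $1/d$. It therefore equals $\nu_\ell$, which tends to zero.

Let $g(t)=t+\log(1-q(t))$. With $m=q/(1-q)$ we have $g'(t)=1-\frac1{(1+m)(1+2m)}\in[0,3t]$. Thus $g$ is increasing and $0\le g(t)\le\frac32t^2$.

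Let $w_\ell>0$ be the sum of the unlabeled eigenvalues. By Theorem 1, $1-w_{\ell+1}$ is the product of $1-q_i$ over the unlabeled $\varphi_i$. Hence
$$w_{\ell+1}=1-e^{-\beta_\ell w_\ell}\qquad\text{for some }\beta_\ell\in[\alpha-\tfrac32\alpha^2\nu_\ell,\ \alpha].$$
For fixed $\beta>0$, the iterates of $w\mapsto1-e^{-\beta w}$ converge from any positive point to the largest fixed point, and this fixed point is continuous in $\beta$. The map is increasing in both $w$ and $\beta$. By comparison, $w_\ell\to1-\alpha^*/\alpha$, or equivalently $\sum_Tt^\ell_T\to\alpha^*$.

By the definition of $g$,
$$\rho_{\ell+1}=\alpha\prod_i(1-q_i)=\alpha e^{-\alpha}\exp\sum_ig(\alpha\lambda_i).$$
Let $\rho=\liminf\rho_\ell>0$. Induction on $T$ in (10) gives $\liminf t^\ell_T\ge t_T(\rho)$. Fatou's lemma then yields
$$G(\rho)\le\alpha^*,\qquad\rho\ge\alpha e^{-\alpha}\exp\sum_Tg(t_T(\rho)).$$
A tree is a root together with a multiset of trees, so
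$$G(\rho)=\rho\prod_T\big(1-q(t_T(\rho))\big)^{-1}=\rho\,\exp\Big(G(\rho)-\sum_Tg(t_T(\rho))\Big).$$
It follows that $G(\rho)e^{-G(\rho)}\ge\alpha^*e^{-\alpha^*}$. Since $ze^{-z}$ is strictly increasing on $[0,1]$, we conclude that $G(\rho)=\alpha^*$. Uniqueness and the location of the maximum follow from the monotonicity of $G$.

Dominated convergence gives $\sum_T\max(t_T(\rho)-t^\ell_T,0)\to0$. The totals also converge, so $\sum_T|t^\ell_T-t_T(\rho)|\to0$. In particular $\rho_\ell\to\rho$. Now (10) gives $\nu_{\ell+1}/\nu_\ell\to\rho$, and Theorem 2 gives $\rho\le2^{-1/2}$.

It remains to estimate the contrast. Let $v_0=(x-y)/\|x-y\|$. Let $v_{\ell+1}$ be the eigenfunction whose index is one at $v_\ell$ and zero elsewhere. It is antisymmetric, has eigenvalue $\nu_{\ell+1}$, and changes sign under $u\mapsto-u$. Since $\mathrm{ReLU}(z)=z/2+|z|/2$, only the linear term contributes to $\langle\delta^{\ell+1},v_{\ell+1}\rangle$. By (1),
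$$\langle\delta^{\ell+1},v_{\ell+1}\rangle=\tfrac12\chi_\ell\sqrt{\nu_\ell}\,\langle\delta^\ell,v_\ell\rangle,\qquad\chi_\ell=(1-q(\alpha\nu_\ell)^2)^{1/2}\prod_i(1-q_i^2)^{1/4}.\tag{11}$$
Here $\chi_\ell\ge p\ge e^{-\alpha}$. Together with the last line of the proof of Theorem 2, this gives
$$(2e^{\alpha})^{-2\ell}\prod_{j<\ell}\nu_j\le\frac{\langle\delta^\ell,v_\ell\rangle^2}{\|x-y\|^2}\le\frac{\|\delta^\ell\|^2}{\|x-y\|^2}\le\prod_{j<\ell}\nu_j .\tag{12}$$
By (2) and (5), $|\log W_{L-1}|=O(L)$. The stated rate follows from (4), (12) and $\log\nu_j=(1+o(1))\,j\log\rho$. ∎

## 5 Non-linearities

A small contrast could be harmless, since a kernel can be centered and rescaled before learning. We show that for the squared exponential covariance this recovers, in the limit, only the linear kernel.

**Theorem 5.** *Let $f=\mathrm{ReLU}$ and $c_\ell(r)=e^{-\alpha r^2/2}$ for all $\ell$. There are numbers $\varepsilon_L=\rho(\alpha)^{(1/2+o(1))L^2}$ such that, uniformly in $x\ne y$,*
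$$\frac{k^{(L)}(x,y)}{k^{(L)}(x,x)}=1-(1+o(1))\,\varepsilon_L\,(1-\langle x,y\rangle).$$

*Proof.* Implied constants depend only on $\alpha$ and $d$. Put $M_\ell(n)=\langle\delta^\ell,C_\ell^n\delta^\ell\rangle$. We first show that removing a layer raises $n$ by one, up to a factor that is nearly independent of the inputs.

We have $a_n(q)\ge1-q$ and $(1-q^2)q^n\le b_n(q)\le q^n$. By (4) and Theorem 3(i), the correlations in (3) therefore satisfy
$$r_{xx}-r_{xy}\le\frac{E_\ell}{2(1-q(\alpha))W_\ell}=O(2^{-\ell}),$$
uniformly in $n$. The function $J'$ is Hölder continuous with exponent $1/2$, and $J'(r_{xx})\ge1/4$. Hence $\bar J=J'(r_{xx})\exp(O(2^{-\ell/2}))$.

For $\lambda\le\nu_\ell$, the identity $q=\alpha\lambda(1-q)^2$ and Theorem 2 give $b_n(q(\alpha\lambda))=(\alpha\lambda)^n\exp(O((n+1)2^{-\ell/2}))$. Substituting in (3),
$$M_{\ell+1}(n)=\alpha^nD_nJ'(r_{xx})\;M_\ell(n+1)\;\exp\big(O((n+1)2^{-\ell/2})\big).$$
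The factor $\alpha^nD_nJ'(r_{xx})$ does not depend on $x,y$. Iterate from layer $L$ down to layer $j=\lceil\sqrt L\rceil$. The errors in the exponent sum to $O(L2^{-j/2})$, so
$$\|\delta^L\|^2=(1+o(1))\,B_L\,M_j(L-j),\tag{13}$$
where $B_L>0$ does not depend on $x,y$.

Next we show that $C_j$ has a spectral gap on the antisymmetric subspace, uniformly in $j$. Let $\gamma_\ell\nu_\ell$ be the norm of $C_\ell$ on the antisymmetric vectors orthogonal to $v_\ell$, so that $\gamma_0=0$. Consider an antisymmetric eigenfunction other than $v_{\ell+1}$. Either its index is a single one, placed at an antisymmetric $\varphi_i\ne v_\ell$, or its indices sum to at least two and involve an antisymmetric $\varphi_i$. Therefore
$$\gamma_{\ell+1}\le\max\Big\{\frac{q(\gamma_\ell\alpha\nu_\ell)}{q(\alpha\nu_\ell)},\ q(\alpha)\Big\}\le\max\{\gamma_\ell^{\theta_\ell},\ q(\alpha)\},\qquad\theta_\ell=\frac{1-q(\alpha\nu_\ell)}{1+q(\alpha\nu_\ell)} .$$
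The second inequality uses $d\log q/d\log t=(1-q)/(1+q)$. Since $\sum_\ell\nu_\ell<\infty$, the product $\theta=\prod_\ell\theta_\ell$ is positive. By induction, $\gamma_\ell\le\gamma:=q(\alpha)^\theta<1$ for all $\ell$.

Combining the gap with (12),
$$M_j(L-j)=\nu_j^{L-j}\,\langle\delta^j,v_j\rangle^2\,\Big(1+O\big(\gamma^{L-j}(2e^\alpha)^{2j}\big)\Big),$$
and the error tends to zero. By (11), $\langle\delta^j,v_j\rangle^2$ equals $\|x-y\|^2=2(1-\langle x,y\rangle)$ times a number independent of $x,y$. Together with (13), this proves the formula. The size of $\varepsilon_L$ follows from Theorem 4. ∎

## 6 Related work

The closest work is that of Hazan and Jaakkola [9]. Their Corollary 2 is, up to scaling, the case $\ell=0$, $n=1$ of the formula in Theorem 1. The idea of absorbing the squared exponential covariance into a correlated Gaussian pair is theirs. We apply it to all powers of the covariance operator, which closes the recursion.

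Rainbow networks [7] provide a general framework of infinite layers with prescribed weight distributions on Hilbert spaces, together with convergence of finite networks. The networks studied here are Gaussian rainbow networks. Our work differs in that each covariance operator is generated by the one before it, and our results concern this evolution over many layers.

Infinite networks with independent weights are studied in [1, 2, 11, 13], and their behavior at large depth in [8, 15, 18]. Exchangeable and anti-correlated weights are considered in [20] and [19]. These analyses rest on finite-dimensional recursions. Nguyen and Pham [14] use correlated initializations to avoid a degeneracy of mean-field networks of fixed depth. We are not aware of an earlier bound in depth for stochastic kernels, or of a trade-off like Theorem 3 in any of these models.

Deep Gaussian processes compose random functions of the input. Their degeneration is studied in [3, 4], and Kozdoba and Mannor [10] recently found a sharp bandwidth threshold for them. In our setting the processes are indexed by neurons, and the input is lost on both sides of the threshold. The scalar map $w\mapsto1-e^{-\alpha w}$ in the proof of Theorem 4 is the familiar recursion for composed Gaussian kernels [1, 4]. Liang and Tran-Bach [12] related compositional kernels to branching processes through Mehler's formula. Here the branching process governs the spectrum of the weights instead.

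The one-dimensional diagonalization in Theorem 1 is classical [16, Section 4.3], and infinite products of Gaussian kernels are treated in [6]. The decomposition of a tree into a root and a multiset of trees is the standard one from tree enumeration [5].

## 7 Discussion

When similar neurons receive similar weights, the directions that carry the input get a geometrically shrinking share of the weight variance. The product of these shares over the layers is $e^{-\Theta(L^2)}$. Within continuous isotropic covariances, the only remedy is a correlation that is tower-small. For the squared exponential covariance the best fixed choice is the critical one, $\alpha=1$, and even there the rescaled kernel becomes linear.

Theorem 1 is an exact recursion on spectral measures rather than a finite formula. Theorems 3–5 are proved for rectified linear units, and we have not optimized the constants in Theorems 2 and 3. It remains open whether Theorem 5 holds for every fixed isotropic covariance. All our proofs use isotropy, which suggests that useful deep stochastic kernels will need covariances adapted to the data.
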